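# Unbounded public outputs break the exponential strong converse for private communication

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential strong converse for finite-dimensional wiretap channels has constants that depend on the full output dimensions. We show that they cannot be made to depend only on the outputs that Bob and Eve do not share. In our example, which is classical, both receive a random window of a binary string, and Bob's window is shifted by one position. The private capacity is zero, yet $n$ uses carry $n$ bits with fidelity $n^{-O(1)}$ once the window is polynomially long in $n$. If Alice may choose the window length, which makes the alphabets countable, the strong converse exponent is that of a noiseless private bit. A variant with arbitrarily small capacity also has subexponential decay under separate reliability and secrecy requirements. For these requirements we prove a dimension-free converse for finite-dimensional quantum channels of zero private capacity, with exponent $R/2$ at rate $R$, and show that the constant $1/2$ is optimal. The exact exponent for separate requirements can be discontinuous in the rate, and in a large-alphabet limit it recovers the zero-error capacity of any finite classical channel.

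## 1 Introduction

A wiretap channel $\mathcal W:A\to BE$ has one output for the receiver Bob and one for the eavesdropper Eve. Its *private capacity* is the largest rate at which Alice can send a message that Bob decodes and Eve does not learn, with errors tending to zero. In finite dimensions it is [CWY, Dev]

$$P(\mathcal W)=\sup_{n\ge1}\frac1n\sup\bigl\{I(X:B^n)-I(X:E^n)\bigr\},\tag{1.1}$$

where the inner supremum is over finite input ensembles with label $X$. For classical channels $n=1$ suffices [CK].

Cheng, Hirche and Tomamichel [CHT] measure performance above capacity in two ways. An $(n,M)$ code $\mathcal C$ sends a uniform message $m\in\{1,\dots,M\}$ through $n$ channel uses. Write $\eta_m$ and $\nu_m$ for the states of Bob and Eve, and $\{\Lambda_m\}$ for Bob's decoder. The *fidelity* $F(\mathcal C)$ is the squared fidelity of the state of message, estimate and Eve's output to a uniform shared key independent of Eve, maximized over Eve's ideal state. The *reliability–secrecy gap* is $G(\mathcal C)=[p_{\rm succ}-\delta_T]_+$, where

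$$p_{\rm succ}=\frac1M\sum_m\operatorname{Tr}\Lambda_m\eta_m,\qquad \delta_T=\inf_\sigma\frac1M\sum_mT(\nu_m,\sigma),\tag{1.2}$$

$T$ is the trace distance, and $\sigma$ ranges over Eve's states. Let $F^\star(n,R;\mathcal W)$ and $G^\star(n,R;\mathcal W)$ be the suprema over codes with $\log M\ge nR$, and put

$$E_{\rm sc}(\mathcal W,R)=\liminf_{n\to\infty}-\tfrac1n\log F^\star,\qquad E_{\rm gap}(\mathcal W,R)=\liminf_{n\to\infty}-\tfrac1n\log G^\star.\tag{1.3}$$

For finite-dimensional channels, [CHT] expresses $E_{\rm sc}$ through a regularized Rényi private information $P_\alpha$. It also proves

$$0\le P_\alpha(\mathcal W)-P(\mathcal W)\le\Gamma_{d_B,d_E}(\alpha),\qquad 1<\alpha\le2,\tag{1.4}$$

where $\Gamma_{d_B,d_E}$ depends only on the output dimensions and vanishes as $\alpha\searrow1$. Since $G^2\le F$, both exponents are positive above capacity. The exact value of $E_{\rm gap}$ and its relation to $E_{\rm sc}$ are left open there.

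We ask which dimensions must enter (1.4). Suppose that $B=(C,B')$ and $E=(C,E')$ contain the same classical *public output* $C$. Then

$$I(X:B)-I(X:E)=I(X:B'|C)-I(X:E'|C),$$

so the size of $C$ does not appear in the basic entropy bounds for (1.1). One might expect a strong converse that involves only the sizes of $B'$ and $E'$. We show that no exponential one exists, even when $B'$ and $E'$ are single bits.

Earlier strong converses cover finite classical channels [GW, TW], degradable and antidegradable quantum channels [Wil], and all finite-dimensional channels whose environment goes to Eve [BT2]. The projector approximation in [BT2] depends only on the smaller of the two output dimensions, but a public output enlarges both. At zero capacity, Khanian and Hirche [KH] bound the separate errors for antidegradable channels. Hirche [Hir] derives finite-blocklength converses by comparing estimation risks, and relates zero private capacity to $\chi^2$-type channel orders. Our zero-capacity bound uses a comparison of this kind together with the derivative of the logarithm, as in the decoder of [BT1]. It assumes only $P(\mathcal W)=0$ and has the optimal exponent.

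Our main construction is a linear code for $n$ moving windows. The amount of information it reveals depends, up to a controlled error, only on the *sum* of the window positions. The one-bit advantages of the $n$ uses can therefore all favor Bob at once, as in the sum strategy for hat-guessing games [BHKL]. The code consists of residues of rational functions, in the tradition of algebraic-geometric secret sharing [CC]. We turn it into wiretap codes by coset coding [OW] and, for the gap, by conditional disclosure of secrets [GIKM].

Section 2 states the results. Section 3 constructs the linear code, and Section 4 derives the codes above capacity. Section 5 proves the converse bounds and the optimality of the zero-capacity bound. Appendix A treats the exact gap exponent.

## 2 Main results and discussion

Logarithms are natural. We make no attempt to optimize powers of $n$.

### 2.1 Channels with one-bit private outputs

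**Definition 2.1.** A classical wiretap channel is a *one-bit channel* if its outputs have the form $B=(C,B')$ and $E=(C,E')$ with $B',E'\in\{0,1\}$. In the *direct sum* of a sequence of one-bit channels, Alice chooses one of them at each use, and her choice is added to the public output.

A direct sum is a memoryless one-bit channel with countable alphabets. The operational definitions above apply to it unchanged.

**Definition 2.2 (Sliding window).** For $w\ge2$, the input of $\mathcal S_w$ is a cyclic binary string $a$ of length $w^2$. The channel draws a uniform position $s$ and outputs

$$C=(s,a_{s+1},\dots,a_{s+w-1}),\qquad E'=a_s,\qquad B'=a_{s+w}.$$

We write $\mathcal S_\infty$ for the direct sum over $w$.

Eve sees the $w$ bits starting at $s$, and Bob sees the $w$ bits starting at $s+1$. After relabeling the position, their marginal channels are identical.

**Theorem 2.1 (Joint fidelity).** *The channels $\mathcal S_w$ and $\mathcal S_\infty$ have private capacity zero. For all sufficiently large $n$ and all $w\ge n^9$,*

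$$F^\star(n,\log2;\mathcal S_w)\ge n^{-31}.\tag{2.1}$$

*Consequently $E_{\rm sc}(\mathcal S_w,\log2)=O(w^{-1/9}\log w)$, and for every $R\ge0$,*

$$E_{\rm sc}(\mathcal S_\infty,R)=[R-\log2]_+.\tag{2.2}$$

Equation (2.2) is also the exponent of a channel that gives Bob one perfect bit and gives Eve nothing. No one-bit channel has a smaller exponent (Lemma 4.1).

### 2.2 Rényi private information

Large *private* outputs spoil the strong converse for a simple reason. A channel that hands a long string to Bob or to Eve, each with probability $1/2$, achieves fidelity $1/2$ in one use. Nothing of this kind happens for one-bit channels at any fixed blocklength.

Put $u=(\alpha-1)/\alpha$. For a finite classical distribution $p_{XBE}$, the Rényi private information is [CHT, Proposition 7.1]

$$P^{(1)}_\alpha(p)=\max_{q\ll p}\Bigl\{I(X:B)_q-I(X:E)_q-\tfrac1uD(q\|p)\Bigr\}.\tag{2.3}$$

Its supremum over input ensembles is $P_\alpha^{(1)}(\mathcal W)$, and $P_\alpha(\mathcal W)=\sup_n\frac1nP^{(1)}_\alpha(\mathcal W^{\otimes n})$.

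**Proposition 2.2.** *For every finite one-bit channel, $n\ge1$ and $\alpha>1$,*

$$\tfrac1nP^{(1)}_\alpha(\mathcal W^{\otimes n})\le P(\mathcal W)+160\,nu.\tag{2.4}$$

Every $(n,M)$ code satisfies $F\le\exp\{-u[\log M-P_\alpha^{(1)}(\mathcal W^{\otimes n})]\}$ [CHT, Theorem 2.4]. In the range of (2.1), this gives

$$\frac1nP^{(1)}_\alpha(\mathcal S_w^{\otimes n})\ge\log2-\frac{31\log n}{nu}.\tag{2.5}$$

Formula (2.3) bounds the left side by $\log 2$. Hence $P_\alpha(\mathcal S_w)\to\log2$ as $w\to\infty$, for every fixed $\alpha>1$.

Thus each finite-letter quantity is continuous at order one uniformly over one-bit channels, while the regularized quantity is not. In particular, (1.4) fails with the private dimensions in place of $d_B,d_E$. Taking $u=100\log n/n$ also shows that the factor $n$ in (2.4) cannot be replaced by $o(n/\log n)$.

### 2.3 Separate reliability and secrecy

The failure persists for the gap, which depends only on the marginal channels.

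**Theorem 2.3 (Gap).** *For every sufficiently large $n$ there is a finite one-bit channel $\mathcal H_n$ with $P(\mathcal H_n)\le1/n$ that has an $(n,M)$ code with*

$$M\ge2^nn^{-21},\qquad G(\mathcal C)\ge n^{-11}.$$

*For large $n_0$, the direct sum of the $\mathcal H_n$ with $n\ge n_0$ has capacity at most $1/n_0$, and its gap exponent is zero at every rate $R<\log2$.*

The capacities of the channels $\mathcal H_n$ must be positive, by the next result.

**Theorem 2.4 (Zero capacity).** *Let $\mathcal W$ be a finite-dimensional quantum wiretap channel with $P(\mathcal W)=0$. Every $(n,M)$ code satisfies*

$$G(\mathcal C)\le2/\sqrt M,\tag{2.6}$$

*so $E_{\rm gap}(\mathcal W,R)\ge R/2$. For every $c>1/2$ there are a classical channel with four inputs and zero private capacity, and a rate $R>0$, for which $E_{\rm gap}(\mathcal W,R)<cR$.*

At zero capacity the gap therefore obeys a dimension-free bound, whereas the fidelity obeys none. Appendix A shows that the general inequality $E_{\rm gap}\ge E_{\rm sc}/2$ has the optimal constant. It also shows that $E_{\rm gap}$ can be discontinuous in $R$, and relates it to reliability functions and zero-error capacities.

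## 3 A linear code for moving windows

For a subspace $L$ of a coordinate space and a set $D$ of coordinates, let $L[D]$ be the subspace of vectors in $L$ supported on $D$. It describes the checks in $L$ that can be evaluated by someone who sees $D$.

### 3.1 Dependence on the sum of the positions

Let $\mathbb F$ be a finite field containing an element $\zeta$ of order $k\ge2$, and nonzero elements $c_1,\dots,c_n$ with distinct $k$th powers. Each of $n$ sites has $k-1$ circular tracks of length $k$, and track $j$ is read through a window of length $j$. For $\mathbf s\in\mathbb Z_k^n$, the sets of all coordinates and of visible coordinates are

$$\Omega=\{(i,j,\xi):1\le i\le n,\ 1\le j<k,\ \xi\in\mathbb Z_k\},$$

$$\Omega(\mathbf s)=\{(i,j,\xi)\in\Omega:\xi\in\{s_i,\dots,s_i+j-1\}\}.$$

**Lemma 3.1.** *There is a subspace $L\subseteq\mathbb F^\Omega$ such that, for every $\mathbf s$,*

$$\dim L[\Omega(\mathbf s)]=\tau(k-\tau),\qquad \tau=(s_1+\dots+s_n)\bmod k.\tag{3.1}$$

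*Proof.* All tuples below are indexed by $j=0,\dots,k-1$. Let $\mathcal R_0$ be the set of tuples of power series in $x$ whose coefficient of $x^r$, for each $r$, is a polynomial of degree at most $r$ in $\zeta^j$. This is a ring under componentwise multiplication. An element with constant term $1$ is a unit, by the geometric series. Define $\mathcal R_\infty$ in the same way, with $x^{-1}$ and $\zeta^{-j}$ in place of $x$ and $\zeta^j$.

The polynomial $\Pi_j(x)=\prod_{l=0}^{j-1}(1-\zeta^lx)$ satisfies $(1-x)\Pi_j(\zeta x)=(1-\zeta^jx)\Pi_j(x)$. Its coefficients therefore obey

$$(1-\zeta^r)\pi_{j,r}=(\zeta^j-\zeta^{r-1})\pi_{j,r-1}.$$

By induction, $\pi_{j,r}$ is a polynomial of degree at most $r$ in $\zeta^j$ for $r<k$. It vanishes for $r\ge k$. Thus $(\Pi_j(zx))_j$ is a unit of $\mathcal R_0$ for every $z\in\mathbb F$. Applying this also to $\zeta^{-1}$ shows that

$$Q_j=\prod_{i=1}^n\prod_{l=0}^{j-1}(1-c_i\zeta^{s_i+l}x),\qquad \widetilde Q_j=\prod_{i=1}^n\prod_{l=0}^{j-1}\bigl(1-(c_i\zeta^{s_i+l}x)^{-1}\bigr)$$

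define units of $\mathcal R_0$ and $\mathcal R_\infty$, respectively. They are related by

$$Q_j=\beta_j\,\zeta^{j(\tau-1)}x^{nj}\,\widetilde Q_j,\qquad \beta_j=\zeta^{j+n\binom j2}\prod_i(-c_i)^j.\tag{3.2}$$

The constants $\beta_j$ do not depend on $\mathbf s$.

The $nk$ points $(c_i\zeta^\xi)^{-1}$ are distinct. Let $\widetilde L$ be the space of tuples $(f_j)$ of rational functions with the following properties. The function $f_0$ is a polynomial. The other $f_j$ have no finite poles except possibly simple poles at these points. The expansions at zero and at infinity satisfy

$$(f_j)_j\in\mathcal R_0,\qquad (\beta_jx^{nj-(k-2)}f_j)_j\in\mathcal R_\infty.\tag{3.3}$$

Map $\widetilde L$ to $\mathbb F^\Omega$ by taking the residue of $f_j$ at $(c_i\zeta^\xi)^{-1}$ as coordinate $(i,j,\xi)$. Let $L$ be the image.

The residues are supported on $\Omega(\mathbf s)$ exactly when $f_j=g_j/Q_j$ for polynomials $g_j$. Put $v=(\tau-1)\bmod k$. By (3.2) and the two unit properties, (3.3) is then equivalent to

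$$(g_j)_j\in\mathcal R_0,\qquad(\zeta^{-jv}x^{-(k-2)}g_j)_j\in\mathcal R_\infty.\tag{3.4}$$

Write uniquely $g_j=\sum_{r\ge0}\sum_{b=0}^{k-1}g_{r,b}\,\zeta^{jb}x^r$. Conditions (3.4) say that $g_{r,b}$ vanishes unless

$$b\le r\le k-2\quad\text{and}\quad b':=(v-b)\bmod k\le k-2-r,$$

and they leave the remaining coefficients free. For those coefficients $b+b'\le k-2$, so $b+b'=v$. There are $v+1$ choices of $b$, and for each there are $k-1-v$ choices of $r\in[b,k-2-b']$. The dimension is $(v+1)(k-1-v)=\tau(k-\tau)$.

A tuple with no residues belongs to the space just counted for $\mathbf s=0$, which is zero. So the residue map is injective, and (3.1) follows. ∎

### 3.2 Moving one bit at a time

For $n\ge2$, let $\ell$ be the least integer with $2^\ell-1\ge36n^3$, and set

$$k=2^\ell-1,\qquad \mu=\ell n^2,\qquad h=(k-1)\mu,\qquad N=kh,\qquad J=8n.\tag{3.5}$$

The field with $2^\mu$ elements satisfies the assumptions of Lemma 3.1, since $k$ divides $2^\mu-1$ and $(2^\mu-1)/k\ge n$. Identify this field with $\mathbb F_2^\mu$, and regard $L$ as a binary code. Each site then has $N$ bits.

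Advancing one site from position $s$ to $s+1$ hides $h$ bits and uncovers $h$ others. Split this move into $h$ steps, each of which hides one bit and uncovers one. This gives sets $D(t)$ of visible bits, periodic in $t\in\mathbb Z$ with period $N$. For $\mathbf t\in\mathbb Z_N^n$, let $D(\mathbf t)$ be the set of bits visible at all sites together, and define

$$\Phi(\mathbf t)=\dim_{\mathbb F_2}L[D(\mathbf t)],\qquad \tau(\mathbf t)=\sum_i\lfloor t_i/h\rfloor\bmod k.$$

One step at one site changes $\Phi$ by at most $1$. Lemma 3.1 therefore gives

$$|\Phi(\mathbf t)-\mu\,\tau(\mathbf t)(k-\tau(\mathbf t))|\le nh.\tag{3.6}$$

Also $0\le\Phi<nN$. With $\mathbf 1=(1,\dots,1)$, the increment $\Delta(\mathbf t)=\Phi(\mathbf t+\mathbf1)-\Phi(\mathbf t)$ is at most $n$. The next lemma finds a region where it is usually equal to $n$.

**Lemma 3.2.** *Let $\mathbf t$ be uniform, and let $\mathcal U=\{\mathbf t:\tau(\mathbf t)<Jn\}$. Then $\Pr(\mathcal U)=Jn/k$ and*

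$$\mathbb E[\,n-\Delta\mid\mathcal U\,]\le\tfrac12.\tag{3.7}$$

*Proof.* The first claim holds because $\tau$ is uniform. Along a line $\mathbf t+x\mathbf1$, the function $S(x)=\sum_i\lfloor(t_i+x)/h\rfloor$ is nondecreasing and satisfies $S(x+h)=S(x)+n$.

For an integer $v$, let $x_v$ be the first $x$ with $S(x)\ge vk$. Then $S(x_v)=vk+\tau_0$ with $0\le\tau_0<n$. Moreover, $vk\le S(x)<vk+Jn$ holds exactly for $x_v\le x<x_v+Jh$. Hence $\mathcal U$ is partitioned into diagonal runs of length $Jh$.

The sum of $\Delta$ over a run telescopes. Since $\tau_0+Jn<k$, (3.6) bounds this sum below by

$$\mu Jn(k-2\tau_0-Jn)-2nh.$$

Divide by $Jh$ and use $h\le\mu k$. The average of $\Delta$ over the run is at least

$$n-\frac{(J+2)n^2}{k}-\frac{2n}J\ge n-\frac12.\qquad∎$$

## 4 Codes above capacity

### 4.1 Fidelity and coset coding

**Lemma 4.1.** *Consider an $(n,M)$ code for a classical channel, and let $\bar\nu$ be the average law of Eve's output.*

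1. *If Eve's output $e$ leaves at most $d(e)$ possibilities for Bob's output, then $F\le\frac1M\sum_e\bar\nu(e)d(e)$. In particular, $F\le2^n/M$ for one-bit channels.*
2. *Suppose that an event of probability $f$ is independent of the input, and that on this event Bob decodes correctly and Eve's output is independent of the message. Then $F\ge f$.*
3. *Appending to the message a label with $K$ values, which Bob guesses, divides $F$ by $K$.*

*Proof.* Let $\gamma_m(e)$ be the probability, given $m$, that Bob decodes correctly and Eve receives $e$. By the definition of $F$ and Cauchy–Schwarz,

$$F=\sup_\sigma\Bigl(\frac1M\sum_{m,e}\sqrt{\gamma_m(e)\sigma(e)}\Bigr)^2=\frac1{M^2}\sum_e\Bigl(\sum_m\sqrt{\gamma_m(e)}\Bigr)^2.$$

For the first claim, $\gamma_m(e)\le\nu_m(e)\sum_b\Lambda_m(b)$, where $b$ runs over the $d(e)$ possibilities. Apply Cauchy–Schwarz to the sum over $m$. In the second case $\gamma_m\ge f\sigma$ for a single distribution $\sigma$. The third claim follows directly from the formula. ∎

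Let $\mathcal T_n$ be the channel whose input $a$ consists of the $N$ bits of one site. It draws a uniform $t\in\mathbb Z_N$, gives $(t,a|_{D(t)})$ to Eve, and gives $(t,a|_{D(t+1)})$ to Bob. This is a one-bit channel. Put

$$\varepsilon=\frac{\Pr(\mathcal U)}{4nN},\qquad \kappa=\lceil\log_2(4/\varepsilon)\rceil,\qquad b=n-2\kappa.$$

By (3.5),

$$N=O(n^8\log n),\qquad 1/\varepsilon=O(n^{10}\log n),\qquad 2^\kappa\le8/\varepsilon.\tag{4.1}$$

From now on $n$ is large enough that $b\ge1$.

**Lemma 4.2.** *For each integer $r\ge0$ there are an $(n,2^b)$ code for $\mathcal T_n$ and a set $\mathcal Z\subseteq\mathbb Z_N^n$ with $\Pr(\mathcal Z)\le\varepsilon/2$ such that, for every $\mathbf t\notin\mathcal Z$:*

- *if $\Phi(\mathbf t)\le r$, then Eve's output given $\mathbf t$ is independent of the message;*
- *if $\Phi(\mathbf t+\mathbf1)\ge r+n$, then Bob decodes correctly.*

*Proof.* Choose independent uniformly random linear maps $\phi:L\to\mathbb F_2^{r+\kappa}$ and $\psi:L\to\mathbb F_2^b$. To send $m\in\mathbb F_2^b$, Alice draws her $nN$ input bits $a$ uniformly subject to

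$$\langle\lambda,a\rangle=\langle\psi(\lambda),m\rangle\qquad\text{for all }\lambda\in\ker\phi.$$

If $\phi$ is injective on $L[D(\mathbf t)]$, no nonzero constraint is supported on Eve's coordinates. Her bits are then uniform. When $\Phi(\mathbf t)\le r$, injectivity fails with probability at most $2^r2^{-(r+\kappa)}=2^{-\kappa}$.

If $(\phi,\psi)$ maps $L[D(\mathbf t+\mathbf1)]$ onto $\mathbb F_2^{r+\kappa+b}$, each bit of $m$ equals a check that Bob can evaluate. When $\Phi(\mathbf t+\mathbf1)\ge r+n$, surjectivity fails with probability at most $2^{r+\kappa+b}2^{-(r+n)}=2^{-\kappa}$.

Let $\mathcal Z$ be the set of $\mathbf t$ at which one of these failures occurs. Some choice of the maps has $\Pr(\mathcal Z)\le2^{1-\kappa}\le\varepsilon/2$. ∎

### 4.2 The sliding window

A single long window can imitate all the tracks.

**Lemma 4.3.** *Let $w\ge2N$. There is a random encoding of an input $a$ of $\mathcal T_n$ into a string $a'_0,\dots,a'_{w^2-1}$ with the following property. For each $0\le t\le w^2-w$, the window $a'_t,\dots,a'_{t+w-1}$ determines $a|_{D(t)}$, and its law depends on $a$ only through $a|_{D(t)}$.*

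*Proof.* A *visit* is a bit of $a$ together with a maximal interval $[t_1,t_2]\subset\mathbb Z$ of times at which that bit is visible. Every visit has $t_2-t_1<N$. Every integer is the first time of exactly one visit and the last time of exactly one visit.

For each visit, join position $t_2$ to position $t_1+w-1$ by an edge. Edges have length at least $w-N\ge w/2$, and they divide $\{0,\dots,w^2-1\}$ into increasing paths. Choose the first bit of each path independently and uniformly. Choose the other bits so that the two ends of each edge sum to the bit of its visit.

The window at $t$ contains both ends of an edge exactly when $t_1\le t\le t_2$. It contains at most two vertices of any path, and if it contains two, they are adjacent. The window is therefore uniform subject to the edge constraints that it contains. These constraints specify precisely $a|_{D(t)}$. ∎

*Proof of Theorem 2.1.* Identical marginals give $I(X:B^n)=I(X:E^n)$ for every ensemble. The usual weak converse uses Fano's inequality and continuity of the message's conditional entropy, which involve only the size of the message. It thus applies to countable alphabets too, and all the capacities are zero.

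The variable $n-\Delta$ is a nonnegative integer, so (3.7) shows that $\Delta=n$ on at least half of $\mathcal U$. Since $\Phi$ takes at most $nN$ values, some $r$ satisfies

$$\Pr[\Phi(\mathbf t)=r,\ \Phi(\mathbf t+\mathbf1)=r+n]\ge2\varepsilon.$$

Take the code of Lemma 4.2 for this $r$. On a set of positions of probability at least $\varepsilon$, it is both correct and secret.

For large $n$, the assumption $w\ge n^9$ gives $w\ge2N$. Apply Lemma 4.3 independently at each use. Let $w'$ be the largest multiple of $N$ not exceeding $w^2-w$. All $n$ positions drawn by $\mathcal S_w$ lie in $[0,w')$ with probability at least $1-2n/w\ge1/2$. Given this event, they are uniform modulo $N$, and neither party's windows wrap around. Lemma 4.1 gives fidelity at least $\varepsilon/2$.

Append $2\kappa$ guessed bits. The resulting $(n,2^n)$ code has fidelity at least $2^{-2\kappa-1}\varepsilon\ge\varepsilon^3/128$. By (4.1), this proves (2.1).

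Fidelity is multiplicative under products of codes. Taking $n=\lfloor w^{1/9}\rfloor$ gives the bound on $E_{\rm sc}(\mathcal S_w,\log2)$. On $\mathcal S_\infty$, Alice can choose $w=n^9$ at blocklength $n$, so the exponent vanishes for $R\le\log2$. For larger $R$, parts 1 and 3 of Lemma 4.1 give (2.2). ∎

### 4.3 Separate reliability and secrecy

The previous code has no useful gap, because the region where $\Phi$ decreases favors Eve. We now conceal the message outside $\mathcal U$.

*Proof of Theorem 2.3.* Define $\mathcal H_n$ by adding to the input of $\mathcal T_n$ strings $z_0,\dots,z_{k-1}$ of $kn$ bits each. The string $z_{\lfloor t/h\rfloor}$ is added to the public output.

*Capacity.* Put $t'=(t+1)\bmod N$ and $\widetilde B=(t',a|_{D(t')},z_{\lfloor t'/h\rfloor})$. Given the input, $\widetilde B$ has the same law as Eve's output. It determines Bob's output unless $h$ divides $t'$, in which case $kn$ bits are missing. For every input distribution,

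$$H(B|\widetilde B)\le\frac{kn\log2}h\le\frac1n.$$

At any blocklength $n'$, it follows that

$$I(X:B^{n'})\le I(X:\widetilde B^{n'})+n'/n=I(X:E^{n'})+n'/n.$$

Hence $P(\mathcal H_n)\le1/n$. The same argument gives $1/n_0$ for the direct sum.

*Disclosing a key only on $\mathcal U$.* We use the standard randomization of a permutation branching program [Kil]. Let $y\in\mathbb F_2^b$ be a key. For $0\le i\le n$ and $v\in\mathbb Z_k$, choose $Y_{i,v}\in\mathbb F_2^b$ independently and uniformly, except that $Y_{0,0}=y$ and $Y_{n,v}=0$ for $0\le v<Jn$. At use $i$, set

$$z_s=(Y_{i-1,v}+Y_{i,v+s})_{v\in\mathbb Z_k},$$

padded with zeros. For fixed $\mathbf t$, the public strings list the increments of $Y$ along $k$ disjoint paths. Only the path from $(0,0)$ involves $y$, and it ends at $(n,\tau(\mathbf t))$. On $\mathcal U$ its increments sum to $y$. Outside $\mathcal U$ they are independent and uniform.

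*The code.* To send $m$, Alice draws a uniform $y$, encodes it as above, and sends $m+y$ with the code of Lemma 4.2. Eve's output given $\mathbf t$ is independent of $m$ if $\mathbf t\notin\mathcal U$. The same holds if $\mathbf t\notin\mathcal Z$ and $\Phi(\mathbf t)\le r$. Choosing $\sigma$ in (1.2) to be her law for one fixed message gives

$$\delta_T\le\Pr[\mathcal U,\ \Phi(\mathbf t)>r]+\varepsilon/2.$$

Bob's success probability satisfies

$$p_{\rm succ}\ge\Pr[\mathcal U,\ \Phi(\mathbf t+\mathbf1)\ge r+n]-\varepsilon/2.$$

Sum the difference of the two probabilities over $0\le r<nN$. By (3.7), the sum is at least

$$\mathbb E\bigl[1_{\mathcal U}\,(\Phi(\mathbf t+\mathbf1)-n+1-\Phi(\mathbf t))\bigr]\ge\tfrac12\Pr(\mathcal U).$$

For some $r$ the difference is therefore at least $2\varepsilon$, and $G\ge\varepsilon$. The code has $M=2^{n-2\kappa}$, so (4.1) gives the stated bounds. On the direct sum, Alice uses $\mathcal H_n$ at blocklength $n$. ∎

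## 5 Converse bounds

### 5.1 Fixed blocklength

*Proof of Proposition 2.2.* Fix an output distribution $p$ of $\mathcal W^{\otimes n}$, and let $B',E',C$ denote the strings of length $n$. In (2.3), the difference of mutual informations is

$$H(B'|C)-H(B'|XC)-H(E'|C)+H(E'|XC).$$

It is at most $n\log2$, which settles the case $u>1/(10n)$.

For each of the four terms $H(U|V)$, put $Y=-\log p(U|V)\ge0$. Let $Z$ be the sum of these four variables with the displayed signs. Then $\mathbb E_pZ\le nP(\mathcal W)$, and

$$0\le\mathbb E_qY-H(U|V)_q\le D(q\|p).$$

Suppose $u\le1/(10n)$, and define $1/v=1/u-2$. Then $v\le1/(8n)$ and $v\le5u/4$. Gibbs' variational principle gives

$$P_\alpha^{(1)}(p)\le\max_q\Bigl\{\mathbb E_qZ-\tfrac1vD(q\|p)\Bigr\}=\tfrac1v\log\mathbb E_pe^{vZ}.$$

Each $Y$ satisfies $\mathbb E_pe^Y\le2^n$. Jensen's and Hölder's inequalities give $\mathbb E_pe^{|Z|/(4n)}\le2$. Since $Z^2\le2(8n)^2e^{|Z|/(8n)}$,

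$$\log\mathbb E_pe^{vZ}\le v\,\mathbb E_pZ+\tfrac{v^2}2\mathbb E_p[Z^2e^{v|Z|}]\le v\,\mathbb E_pZ+128v^2n^2.$$

This proves (2.4). ∎

### 5.2 Zero private capacity

*Proof of (2.6).* Let $\mathcal B$ and $\mathcal E$ be the marginal channels of $\mathcal W^{\otimes n}$. By (1.1), $P(\mathcal W)=0$ implies that

$$f(\rho)=H(\mathcal E(\rho))-H(\mathcal B(\rho))$$

is concave on states. Both maps preserve the trace, so the same formula defines a function on positive operators that is homogeneous of degree one. Hence $f$ is concave on that cone.

Let $\rho_m$ be the code states, and use bars for averages over $m$. Restrict to the supports of $\bar\eta$ and $\bar\nu$. Write

$$g_S(Y)=\int_0^\infty(S+x)^{-1}Y(S+x)^{-1}\,dx$$

for the derivative of the logarithm at $S>0$. Put $K=\sqrt M$, and define

$$S_m=K\bar\eta+\eta_m,\qquad D_m=g_{K\bar\nu+\nu_m}(\nu_m).$$

The second derivative of $x\mapsto f(K\bar\rho+x\rho_m)$ at $x=1$ is nonpositive. This says that

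$$\operatorname{Tr}\nu_mD_m\ge\operatorname{Tr}\eta_m\,g_{S_m}(\eta_m).\tag{5.1}$$

In an eigenbasis of $S_m$, with eigenvalues $s_i$, the map $g_{S_m}$ multiplies entry $(i,j)$ by the reciprocal of the logarithmic mean of $s_i$ and $s_j$. This factor is at least $2/(s_i+s_j)$. Completing the square in each entry, and then using $\Lambda_m^2\le\Lambda_m$, gives

$$\operatorname{Tr}\eta_m\,g_{S_m}(\eta_m)\ge2\operatorname{Tr}\eta_m\Lambda_m-\operatorname{Tr}S_m\Lambda_m^2\ge\operatorname{Tr}\eta_m\Lambda_m-K\operatorname{Tr}\bar\eta\Lambda_m.\tag{5.2}$$

The map $g_S$ is positive and $g_S(S)=I$, so $0\le D_m\le I$. Operator concavity of the logarithm gives

$$D_m\le\log(K\bar\nu+\nu_m)-\log(K\bar\nu)\le g_{K\bar\nu}(\nu_m).$$

Summing yields $\sum_mD_m\le(M/K)I$. For every state $\sigma$, (5.1) and (5.2) now give

$$\frac1M\sum_mT(\nu_m,\sigma)\ge\frac1M\sum_m\operatorname{Tr}D_m(\nu_m-\sigma)\ge p_{\rm succ}-\frac KM-\frac1K.$$

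This is (2.6). ∎

### 5.3 Optimality of the constant one half

*Proof of the second part of Theorem 2.4.* Fix $0<\theta<1/4$. The channel has two modes with two inputs each, and both outputs reveal the mode.

- In the public mode, Bob and Eve both receive the input bit.
- In the noisy mode, Bob's bit is flipped with probability $(1-\theta)/2$. Independently, Eve's bit is erased with probability $1-\theta^2$.

In the noisy mode, the contraction bound for the binary symmetric channel [AG] gives $I(X:B)\le\theta^2I(X:A)=I(X:E)$ whenever $X\to A\to B$ is a Markov chain. The mode and the public bit contribute equally to both sides. Thus $P=0$ by [CK].

With $h_2$ the binary entropy and $D$ the binary relative entropy, set

$$I_\theta=\log2-h_2(\tfrac12-\theta),\qquad R=I_\theta-\log(1+\theta^2),\qquad t=D\bigl(\tfrac12-\theta\,\big\|\,\tfrac{1-\theta}2\bigr).$$

Then $R=\theta^2+O(\theta^4)$ and $t=\theta^2/2+O(\theta^4)$. It suffices to prove $E_{\rm gap}(\mathcal W,R)\le t$ for small $\theta$.

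Let $M=\lceil e^{nR}\rceil$ and $K=\lceil(1+\theta^2)^n\rceil$. Draw $K$ independent uniform binary words for each message. In the noisy mode Alice sends one of her $K$ words at random. Bob looks for a unique codeword at distance $j=\lfloor(1/2-\theta)n\rfloor$ from his output.

The noise has weight $j$ with probability $e^{-nt+o(n)}$. Each other word lies at distance $j$ with probability at most $e^{-nI_\theta}$, and $MK\le4e^{nI_\theta}$. The success probability $p_0$ therefore has expectation at least $e^{-nt+o(n)}$.

Let $V$ be Eve's channel for $n$ noisy uses, and let $\sigma_0$ be its output for a uniform input. Define the probability distribution

$$\sigma_1(e)=(1+\theta^2)^{-n}\max_aV(e|a).$$

If $\nu^0_m$ is Eve's law in the noisy mode, then $\nu^0_m(e)/\sigma_1(e)$ is a sum of $K$ independent variables in $[0,1]$. Its mean is $\sigma_0(e)/\sigma_1(e)$. Every variable $Y\in[0,1]$ satisfies $\mathbb Ee^Y\le e^{2\mathbb EY}$. Markov's inequality and a union bound over at most $6^n$ pairs $(m,e)$ show that

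$$\nu^0_m\le2\sigma_0+3n\sigma_1\quad\text{for all }m\tag{5.3}$$

fails with probability at most $6^ne^{-3n}\le e^{-n}$. Since $t<1$, some codebook satisfies both (5.3) and $p_0\ge e^{-nt+o(n)}$.

Put $\lambda=1/(2+3n)$. Alice uses this code with probability $\lambda$. Otherwise she sends $m$ in the public mode, which is possible because $M\le2^n$. Then $p_{\rm succ}=1-\lambda+\lambda p_0$. By (5.3), the reference $\sigma=\lambda(2\sigma_0+3n\sigma_1)$ gives $\delta_T\le1-\lambda$. Hence $G\ge\lambda p_0$. ∎

## 6 Conclusions

The exponential strong converse for private communication must depend on the size of the public output, even for classical channels whose private outputs are bits. The obstruction appears only after regularization, and it affects both error criteria. At zero capacity the gap has a dimension-free exponent $R/2$ with optimal constant, while the fidelity has no dimension-free exponent.

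Our codes have performance that decays polynomially. They do not disprove the ordinary, non-exponential strong converse for one-bit channels with countable alphabets, and we leave that question open. We also do not know the optimal power of $w$ in Theorem 2.1.

## Appendix A: On the exact gap exponent

The formula for $E_{\rm sc}$ in [CHT] is a supremum of affine functions of $R$. Such a supremum is continuous at positive rates if it is everywhere finite. No formula of this type can hold for $E_{\rm gap}$.

**Proposition A.1.** *Let $d\ge4$. Suppose Bob receives a $d$-ary input perfectly, and Eve receives it through an erasure channel with erasure probability $1/d$. Then*

$$E_{\rm gap}(\log d)\le\tfrac12\log d,\qquad E_{\rm sc}(\log d)\ge\log d-\log(2-1/d),$$

$$E_{\rm gap}(R)\ge R-\log(2-1/d)\quad\text{for }R>\log d.$$

*Thus $E_{\rm gap}$ jumps at $\log d$. Letting $d\to\infty$ shows that the constant in $E_{\rm gap}\ge E_{\rm sc}/2$ is optimal.*

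*Proof.* Use all $d^n$ inputs as codewords. Let $\sigma$ be uniform on the outputs with $j=\lceil n/2\rceil$ erasures. For large $n$,

$$G\ge\min\Bigl\{d^{-(n-j)},\ \tbinom njd^{-j}(1-1/d)^{n-j}\Bigr\}\ge d^{-j}.$$

An output with $i$ erasures is consistent with $d^i$ inputs, and $\mathbb E\,d^{\,i}=(2-1/d)^n$. Lemma 4.1 gives the bound on $E_{\rm sc}$.

Now let $M\ge2d^n$. We may take the decoder to be deterministic, so its range $\mathcal K$ has at most $M/2$ elements. For a given $\sigma$, let $m_0\notin\mathcal K$ minimize $T(\nu_{m_0},\sigma)$. The triangle inequality gives

$$\sum_mT(\nu_m,\sigma)\ge\sum_{m\in\mathcal K}T(\nu_m,\nu_{m_0}).$$

Let $D_m$ be the set of Eve's outputs consistent with some word decoded to $m$. Then $\nu_m(D_m)$ is at least the success probability for $m$. Therefore $MG\le\sum_m\nu_{m_0}(D_m)\le(2-1/d)^n$. ∎

A general formula for $E_{\rm gap}$ would also have to account for error exponents below capacity. Let $\mathcal N$ be a finite-dimensional quantum channel with output dimension $d_0$. Write $M_{\mathcal N}(n,\epsilon)$ for the largest size of an $n$-use classical code with maximal error at most $\epsilon$, and put

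$$R_{\mathcal N}(t)=\limsup_{n\to\infty}\tfrac1n\log M_{\mathcal N}(n,e^{-nt}).$$

This is the inverse of the reliability function. The channel $\mathcal W_{d,t}$ takes a classical symbol from a $d$-ary alphabet and an input of $\mathcal N$. Bob receives the symbol and the output of $\mathcal N$. Eve receives only the symbol, which is erased with probability $e^{-t}$.

**Proposition A.2.** *Fix $0<t'<t<t''$. For all sufficiently large $d$ and all $R\ge\log(dd_0)$,*

$$t'-R_{\mathcal N}(t')\le E_{\rm gap}(\mathcal W_{d,t},R)-R+\log d\le t-R_{\mathcal N}(t'').$$

*Proof.* For the upper bound, take $M=2\lceil e^{nR}\rceil$. Assign $d^nM_{\mathcal N}(n,e^{-nt''})$ messages to pairs consisting of a symbol string and a codeword for $\mathcal N$. They fit for large $n$, since $M_{\mathcal N}(n,\epsilon)\le d_0^n/(1-\epsilon)$. Encode every other message by a uniform string, and let $\sigma$ be Eve's law for a uniform string.

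The other messages then have no secrecy error. Each assigned message contributes at least $e^{-nt}-e^{-nt''}$ to $MG$, because its law and $\sigma$ both give weight $e^{-nt}$ to the fully erased output. This proves the upper bound.

For the lower bound, put $\epsilon=e^{-nt'}$ and take $n$ large enough that $\epsilon\le1/2$. Let $\{\Lambda_{m|a}\}_m$ be Bob's measurement when the string is $a$, and define

$$x_m(a)=\max_\rho\operatorname{Tr}\Lambda_{m|a}\mathcal N^{\otimes n}(\rho).$$

Then $\sum_mx_m(a)\le d_0^n$. At most $d^nM_{\mathcal N}(n,\epsilon)$ messages have $x_m(a)\ge1-\epsilon$ for some $a$.

Choose $\phi\in(e^{-t},1)$ with $D(\phi\|e^{-t})\ge t'$. The probability of more than $\phi n$ erasures is then at most $\epsilon$. On such outputs set $D_m(e)=0$. On all others set

$$D_m(e)=\min\bigl\{1,\ 2\max_{a\text{ consistent with }e}x_m(a)\bigr\}.$$

Given $a$, this test accepts with probability at least $(1-\epsilon)\min\{1,2x_m(a)\}$. That is at least $x_m(a)$ when $x_m(a)\le1-\epsilon$, and at least $x_m(a)-\epsilon$ always. Also $\sum_mD_m(e)\le2d^{\phi n}d_0^n$ for every $e$. Using these tests to bound the trace distances gives

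$$MG\le\epsilon\,d^nM_{\mathcal N}(n,\epsilon)+2d^{\phi n}d_0^n.$$

If $d^{1-\phi}\ge d_0e^{t'}$, the right side is at most $3\epsilon\,d^nM_{\mathcal N}(n,\epsilon)$. This proves the lower bound. ∎

Letting $d\to\infty$ recovers $R_{\mathcal N}(t)$ from gap exponents at each of its continuity points. Suppose that $\mathcal N$ is classical, with smallest nonzero transition probability $p$. Two confusable codewords force a maximal error of at least $p^n/2$. For $t>\log(1/p)$, the recovered value $R_{\mathcal N}(t)$ is therefore the zero-error capacity of $\mathcal N$.
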